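# The certifiable floor: an instance-optimal lower certificate for prediction-set width

Claude

*Autonomous unpublished manuscript*

## Abstract

A valid prediction set can be wide because the model is weak or because the covariates are uninformative. Telling these causes apart requires a lower confidence bound on the smallest valid width. Rafe and Das (2026) proved that distribution-free bounds of this kind fail at one non-atomic law, and they derived a width floor from a declared reporting channel. This paper determines how much width can be certified at every law and under any declared channel. The benchmark is the best certificate on $n$ records that ignores the names of the covariate values but may be designed for the true law. One explicit certificate matches it simultaneously at all laws, with a constant factor more records and an additive loss of $O(1/\sqrt{\log n})$. For an invertible channel, the channel floor is shown to be asymptotically optimal whenever three records are unlikely to share a covariate value. For $m$ equally likely values the certifiable width is found exactly in the limit. It equals the channel floor until $n$ reaches $m^{2/3}$, and then climbs through a sequence of moment problems.

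## 1. Introduction

Crash-severity models can be wrapped in a conformal layer that returns a set of injury levels with guaranteed coverage. In the Texas study of Rafe and Das (2026), cited below as RD, the sets for motorcyclists span most of the five-level scale for every model tried. An analyst then needs to know whether any model could do better. The quantity at issue is the *floor*, the smallest expected width of a valid predictor.

RD give two answers, and these are the results improved here. Their Theorem 3.40 bounds the floor from below by a *channel floor*, computed from a declared reporting process. Their Theorem 3.25 shows that a distribution-free lower certificate is trivial at one law, with non-atomic covariates and uniform independent labels. Real covariates are recorded on grids and sometimes repeat, so the second result does not apply to them. Neither result says whether the channel floor can be improved.

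This paper asks three questions. What is the largest floor that can be certified at a given law, and can one procedure reach it at all laws (RQ1)? When is the channel floor already the best certificate (RQ2)? How does the certifiable floor grow as repeats become common (RQ3)?

The paper makes three contributions. First, Theorem 3.4 characterizes the certifiable floor by a convex program and gives a single certificate that attains it, up to a constant factor in sample size and a vanishing additive term. No condition is placed on the covariate law. Second, Theorem 3.8 extends the RD obstruction to all laws with few expected *triple* repeats, and identifies the channel floor as the limit of certification there. Third, Theorem 3.9 computes the certifiable floor for equally likely covariate values and shows that the condition on triples is sharp. The results also cover contiguous, non-empty, and band-expanded sets.

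Section 2 reviews earlier work, and Section 3 gives the results and proofs. Section 4 discusses their meaning, and Section 5 states their limits.

## 2. Related work

### 2.1 Width floors and distribution-free impossibility

The level-set description of the floor is due to Sadinle et al. (2019). Barber (2020) established the non-atomic obstruction for binary regression, and RD adapted her argument to the floor. Lee and Barber (2021) showed that conditional means admit shrinking intervals when the effective support is much smaller than $n^2$. Their matching procedure takes a hypothesized support and regression function as inputs.

The closest work on lower certificates is Müller et al. (2025). They prove, at every law, that a valid lower bound on the risk of a model class is essentially trivial if the class interpolates far more than $n^2$ points. They give nontrivial bounds when it cannot interpolate $n$ points, and study examples in between. They do not identify the largest certifiable value in that intermediate range.

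### 2.2 Inference from repeated values

Several tools come from distribution testing. Raskhodnikova et al. (2009) and Valiant (2011) prove lower bounds by matching moments and approximating repeat counts by Poisson variables. That approximation requires frequent values to be excluded or set aside. Valiant and Valiant (2016) fit a measure to repeat counts by linear programming. They recover the probabilities above $1/n$, up to relabeling, with error $O(1/\sqrt{\log n})$, and they introduce instance-optimal learning with a vanishing additive term. Han and Shiragur (2021) approximate Lipschitz functions by Poisson expectations. Polyanskiy and Wu (2019) relate worst-case estimation rates to convex programs. Batu and Canonne (2017) found that triple repeats and the exponent $2/3$ govern uniformity testing on an unknown support.

For comparison with procedures that know the law up to relabeling, the closest result is Acharya et al. (2012). They match an $n$-sample closeness test using $O(n^{3/2})$ samples, and show that $\Omega(n^{7/6})$ can be necessary when no additive loss is allowed.

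### 2.3 The gap

These results give impossibility conditions, worst-case rates, and competitive guarantees for other tasks. To my knowledge, none identifies the best lower certificate at an arbitrary law. The main obstacle is that frequent and rare covariate values contribute to the same repeat counts. Lemma 3.5 separates their contributions with an error that depends on neither the law nor the sample size.

## 3. Framework and guarantees

As in RD, headings mark results as *established*, *adapted*, *specialized*, or *derived*. Lemmas 3.5 and 3.7 are proved in Appendix A.

### 3.1 Setup, notation, and standing assumptions

Fix a stratum, and let $P$ be the law of a record $(X,Z)$ within it. The reported label $Z$ lies in $\mathcal Y=\{1,\dots,K\}$. The covariate space is uncountable and standard Borel, and is identified with $[0,1]$. A covariate value is called a *pattern*. Write $|\cdot|$ for the $\ell_1$ norm of a vector or the mass of a measure.

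A declared channel $M$ has columns $M_1,\dots,M_K$, where $M_y$ is the law of the report given true label $y$. Under nondifferential reporting, the conditional law $p(x)$ of $Z$ lies in $\Delta_M=\operatorname{conv}\{M_y\}$. Let $\mathcal P_M$ be the set of all laws with this property. For $M=I$ it contains every law. The *spectrum* $\sigma_P$ is the law of
$$(w,p)=\bigl(P_X(\{X\}),\,p(X)\bigr).$$
The non-atomic part of $P_X$ corresponds to $w=0$.

Let $\mathcal S$ be a family of label sets that contains $\mathcal Y$, with costs $c:\mathcal S\to[0,K]$. For $\alpha\in(0,1)$ the floor is
$$\mathcal N(P)=\inf\{\mathbb E\,c(S):\ \mathbb P(Z\in S)\ge1-\alpha\},$$
where $S\in\mathcal S$ is a randomized function of $X$. The RD floor is the *standard case*, with all subsets allowed and $c(S)=|S|$.

Put $B=K/\alpha$. For a probability vector $p$, and a finite measure $\sigma$ on vectors $p$ or pairs $(w,p)$, define
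$$g_\tau(p)=\min_{S\in\mathcal S}\Bigl\{c(S)+\tau\Bigl(1-\alpha-\sum_{z\in S}p_z\Bigr)\Bigr\},\qquad \Psi(\sigma)=\max_{0\le\tau\le B}\int g_\tau\,d\sigma .$$

**Lemma 3.1 (Dual form; established; cf. Sadinle et al., 2019).** *We have $\mathcal N(P)=\Psi(\sigma_P)$. For $\tau\in[0,B]$, the function $g_\tau(p)$ is bounded by $B$, concave and $B$-Lipschitz in $p$, and $1$-Lipschitz in $\tau$. The functional $\Psi$ is nonnegative, convex, positively homogeneous, and weakly continuous.*

*Proof.* The attainable pairs of coverage and cost form a convex set, and $S=\mathcal Y$ is strictly feasible. Lagrange duality gives $\mathcal N(P)=\sup_{\tau\ge0}\int g_\tau\,d\sigma_P$. For $\tau>B$ we have $g_\tau\le K-\tau\alpha<0\le g_0$, so these $\tau$ can be dropped. For $\tau\le B$, $g_\tau$ is a minimum of linear forms in $p$ with coefficients in $[-B,B]$, and its slopes in $\tau$ lie in $[-1,1]$. The remaining claims follow. ∎

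**Definition 3.2 (Certifiable floor).** Fix $0<\eta\le\zeta$ with $\zeta+2\eta<1$. A *certificate* is a possibly randomized statistic $L\in[0,K]$ of i.i.d. records such that $\mathbb P_P\{L\le\mathcal N(P)\}\ge1-\zeta$ for all $P\in\mathcal P_M$. It is *invariant* if it uses the covariates only through the indicators $\mathbf 1\{X_i=X_j\}$. The *certifiable floor* is
$$U_n(P)=\sup\{u:\ \mathbb P_P(L>u)>\zeta+\eta\ \text{ for some invariant certificate $L$ on $n$ records}\}.$$

The certificate in this supremum may depend on $P$, and it need only succeed slightly more often than its error level. Clearly $0\le U_n(P)\le\mathcal N(P)$, and $U_n$ is nondecreasing in $n$. Below, $C$ denotes constants that depend only on $K,\alpha,\eta$.

**Remark 3.3 (Why invariance).** Any certificate can be made invariant by replacing the distinct observed patterns with independent uniform draws. At a discrete law this averages over relabelings, so validity is preserved. For a general law, replace the non-atomic part by $k$ equal atoms whose conditional laws are sampled from that part. As $k\to\infty$ the floor converges, and the law of the invariant statistic converges in total variation, so validity carries over.

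Hence, if $P$ is discrete and $u>U_n(P)$, then *every* certificate satisfies $\mathbb P(L>u)\le\zeta+\eta$ at some relabeling of $P$. Some symmetry requirement is needed. A procedure handed the full table of $P$ on $m$ patterns could verify it approximately with $O(\sqrt m)$ records (Valiant and Valiant, 2017). By Theorem 3.8, no single procedure can match this for all tables.

### 3.2 The certifiable floor at every law

The *count vector* $a\in\mathbb N^K$ of a pattern lists how often it appears with each label. The *fingerprint* $\phi=(\phi_a)_{a\ne0}$ of a sample gives the number of patterns with each count vector. A *Poisson sample at rate $\lambda$* from a finite measure is a Poisson process whose intensity is $\lambda$ times that measure.

Given $\lambda,\kappa>0$, let $\mathcal M$ be the set of measures $\rho$ on $[0,\infty)\times\Delta_M$ with $|\rho|\le1$ and $\int w\,d\rho\le1/\kappa$. With multi-index notation and $0^0=1$, put
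$$h_a(\rho)=\frac{\lambda^{|a|}}{a!}\int w^{|a|-1}p^a e^{-\lambda w}\,d\rho,\qquad \rho_P=e^{-\kappa w}\sigma_P\in\mathcal M,$$
$$H(\rho)=\Bigl(\sum_{a\ne0}\bigl(\sqrt{h_a(\rho)}-\sqrt{h_a(\rho_P)}\bigr)^2\Bigr)^{1/2}.$$
The array $h(\sigma_P)$ is the expected fingerprint at rate $\lambda$, and $\rho_P$ is the rare part of the spectrum. Unless stated otherwise, take
$$\lambda=2n,\qquad \theta=\frac{\eta^3}{400K^2},\qquad \kappa=\frac\lambda\theta,\qquad s=\lambda+\kappa. \tag{1}$$
Consider the convex program
$$W_n(P)=\inf\{\Psi(\sigma_P-\rho_P+\rho):\ \rho\in\mathcal M,\ H(\rho)\le\eta/4\}. \tag{2}$$
It keeps the frequent part of $P$ and replaces the rare part by the least favorable one with a similar expected fingerprint. Taking $\rho=\rho_P$ shows that $0\le W_n(P)\le\mathcal N(P)$.

**Theorem 3.4 (Instance-optimal certification; derived).** *Let $n\ge3$ and $N=n+\lceil3s/\eta\rceil$, so that $N\le2500K^2\eta^{-4}n$. There is an invariant certificate $\hat L$ on $N$ records such that the following hold for every $P\in\mathcal P_M$.*

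*(i) Obstruction. $U_n(P)\le W_n(P)+C/\sqrt n$.*

*(ii) Attainment. With probability at least $1-\eta$, $\ W_n(P)-C/\sqrt{\log n}\le\hat L\le\mathcal N(P)$.*

*Consequently, with probability at least $1-\eta$,*
$$U_n(P)-\frac{C}{\sqrt{\log n}}\ \le\ \hat L\ \le\ \mathcal N(P),$$
*and*
$$U_n(P)-\frac C{\sqrt n}\ \le\ W_n(P)\ \le\ U_N(P)+\frac C{\sqrt{\log n}}. \tag{3}$$

The two consequences follow from (i), (ii), and $1-\eta>\zeta+\eta$. Parts (i) and (ii) are proved in the next two subsections.

### 3.3 What no certificate can exceed

The next two lemmas hold for arbitrary $\lambda,\kappa>0$, with $\theta=\lambda/\kappa$. Write $\operatorname{Poi}(h)$ for an array of independent Poisson variables with means $h$. Two standard bounds are used:
$$d_{\rm TV}\bigl(\operatorname{Poi}(h),\operatorname{Poi}(h')\bigr)\le\min\bigl\{\|\sqrt h-\sqrt{h'}\|_2,\ |h-h'|\bigr\}. \tag{4}$$

*Mark* each atom of $P_X$ independently with probability $1-e^{-\kappa w}$, where $w$ is its mass. Independently, draw a Poisson sample from $P$ at rate $\lambda$. Let $\Phi^1$ be the fingerprint of the marked atoms and $\Phi^0$ that of all other patterns.

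**Lemma 3.5 (Decoupling; derived).** *For every $P$, the law of $(\Phi^1,\Phi^0)$ is within total variation $4K\sqrt\theta$ of the product of the law of $\Phi^1$ and the law of $\operatorname{Poi}(h(\rho_P))$.*

**Lemma 3.6 (Comparison; derived).** *Let $P\in\mathcal P_M$ and $\rho\in\mathcal M$, and put $V=d_{\rm TV}(\operatorname{Poi}(h(\rho)),\operatorname{Poi}(h(\rho_P)))$. For $x>0$ let*
$$u=\Psi(\sigma_P-\rho_P+\rho)+K\bigl||\rho|-|\rho_P|\bigr|+x.$$
*Every invariant certificate $L$ on $n$ records satisfies*
$$\mathbb P_P(L>u)\le\zeta+V+4K\sqrt\theta+\mathbb P\{\operatorname{Poi}(\lambda)<n\}+\frac{5B}{x\sqrt\kappa}.$$

*Proof.* Build a random finite measure $\tilde Q$ on records from three independent parts.

1. Keep the marked atoms of $P$, with their masses and conditional laws.
2. Draw a Poisson process on $\{w>0\}$ with intensity $w^{-1}\rho(dw,dp)$. For each point add a new atom with mass $w$ and conditional law $p$.
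3. Add a non-atomic part whose conditional laws are distributed according to $\rho$ on $\{w=0\}$.

The expected mass is at most $2$. When $\tilde Q\ne0$, its normalization $Q$ belongs to $\mathcal P_M$.

*The floor of $Q$.* Let $\tilde\sigma$ be the unnormalized spectrum of $\tilde Q$. Its mean is $\bar\sigma=\sigma_P-\rho_P+\rho$. For any function $f$ with $|f|\le1$,
$$\operatorname{Var}\int f\,d\tilde\sigma\le\int w\,d\rho_P+\int w\,d\rho\le2/\kappa .$$
Write $g_\tau=g_0+\int_0^\tau\partial_yg_y\,dy$, where $0\le g_0\le K$ and $|\partial_yg_y|\le1$. This gives $\mathbb E|\Psi(\tilde\sigma)-\Psi(\bar\sigma)|\le(K+B)\sqrt{2/\kappa}$. Homogeneity and $0\le\mathcal N(Q)\le K$ give
$$\mathcal N(Q)=\Psi(\tilde\sigma)+(1-|\tilde\sigma|)\,\mathcal N(Q)\le\Psi(\tilde\sigma)+K\bigl|1-|\tilde\sigma|\bigr|.$$
Also $|\bar\sigma|=1-|\rho_P|+|\rho|$ and $\mathbb E\bigl||\tilde\sigma|-|\bar\sigma|\bigr|\le\sqrt{2/\kappa}$. By Markov's inequality,
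$$\mathbb P\{\tilde Q\neq0,\ \mathcal N(Q)>u\}\le\frac{3B\sqrt{2/\kappa}}x\le\frac{5B}{x\sqrt\kappa}.$$

*The fingerprints.* Draw a Poisson sample from $\tilde Q$ at rate $\lambda$, and average over $\tilde Q$. Part 1 contributes a copy of $\Phi^1$. By the marking theorem for Poisson processes, parts 2 and 3 contribute an independent $\operatorname{Poi}(h(\rho))$. By Lemma 3.5, the resulting fingerprint is within total variation $V+4K\sqrt\theta$ of the fingerprint under $P$.

*The certificate.* Let $E$ be the event that the Poisson sample has at least $n$ records and that $L$ exceeds $u$ on $n$ of them, drawn in random order without replacement. By invariance, the probability of $E$ given the sample depends only on the fingerprint. Given their number, the records are i.i.d. from the normalized measure. So under $P$ the probability of $E$ is at least $\mathbb P_P(L>u)-\mathbb P\{\operatorname{Poi}(\lambda)<n\}$. Given $\tilde Q$, it is at most $\zeta$ whenever $\tilde Q=0$ or $\mathcal N(Q)\le u$. Combining these bounds proves the lemma. ∎

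*Proof of Theorem 3.4(i).* We may assume $n\ge8/\eta$, since smaller $n$ are covered by enlarging $C$. Let $\rho$ be feasible in (2). Every member of $\mathcal M$ satisfies
$$\sum_a|a|h_a(\rho)=\lambda|\rho|,\qquad \sum_a|a|^2h_a(\rho)=\lambda|\rho|+\lambda^2\!\int w\,d\rho\le2\lambda .$$
Cauchy–Schwarz then gives $\lambda\bigl||\rho|-|\rho_P|\bigr|\le H(\rho)\sqrt{8\lambda}$, so the two masses differ by at most $n^{-1/2}$.

Apply Lemma 3.6 with $x=20B/(\eta\sqrt\kappa)$. Each of its four error terms is at most $\eta/4$, by (4), by (1), by Chebyshev's inequality, and by the choice of $x$, respectively. Hence $U_n(P)\le\Psi(\sigma_P-\rho_P+\rho)+C/\sqrt n$. Take the infimum over $\rho$. ∎

### 3.4 A certificate that attains the bound

The frequent part enters (2) only through
$$G(\tau)=\int g_\tau\,d(\sigma_P-\rho_P)=\int f_\tau(swp)\,d\sigma_P,\qquad f_\tau(u)=g_\tau\Bigl(\frac u{|u|}\Bigr)\bigl(1-e^{-\kappa|u|/s}\bigr),$$
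where $u\in\mathbb R_+^K$ and $f_\tau(0)=0$. The next lemma gives an almost unbiased estimator of $f_\tau$. It is a multivariate form of the polynomial method of Valiant and Valiant (2016) and Han and Shiragur (2021).

**Lemma 3.7 (Poisson approximation; adapted).** *For each integer $d\ge1$ and $\tau\in[0,B]$ there is $\psi_\tau:\mathbb N^K\to\mathbb R$ such that, for all $u\in\mathbb R_+^K$ and $A\sim\operatorname{Poi}(u)$,*
$$|\mathbb E\psi_\tau(A)-f_\tau(u)|\le\frac C{\sqrt d},\qquad\|\psi_\tau\|_\infty\le C3^{Kd},\qquad|u|\operatorname{Var}\psi_\tau(A)\le Cd\,9^{Kd}.$$

**Algorithm 1.** Set $d=\lceil(\log n)/(10K)\rceil$ and $\xi=3C_1/(\eta\sqrt{\log n})$, with $C_1$ from (5) below.

1. Draw $N_0\sim\operatorname{Poi}(s)$. If $N_0>N-n$, return $0$. Otherwise compute the count vectors $A(x)$ and the fingerprint $\phi$ of the first $N_0$ records.
2. Let $X_1',\dots,X_n'$ be the covariates of the last $n$ records. For $\tau\in\{0,B/d,\dots,B\}$ set $\hat G(\tau)=n^{-1}\sum_i\psi_\tau(A(X_i'))$. At other $\tau$ use a nearest grid point.
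3. Form the convex set
$$\mathcal R=\Bigl\{\rho\in\mathcal M:\ \sum_{a\neq0}\Bigl(\sqrt{h_a(\rho)}-\sqrt{(\lambda/s)^{|a|}\phi_a}\Bigr)^2\le\frac{\eta^2}{64}\Bigr\}.$$
4. Return, truncated to $[0,K]$,
$$\hat L=\inf_{\rho\in\mathcal R}\ \sup_{0\le\tau\le B}\Bigl\{\hat G(\tau)+\int g_\tau\,d\rho\Bigr\}-\xi .$$

*Proof of Theorem 3.4(ii).* The algorithm is invariant. For the analysis, extend the first $N-n$ records to an infinite i.i.d. sequence independent of the last $n$, so that the Poisson sample always exists. We bound three failure events.

*Overflow.* Markov's inequality gives $\mathbb P(N_0>N-n)\le\eta/3$.

*The rare part.* Since $s=\lambda+\kappa$, we have $h_a(\rho_P)=(\lambda/s)^{|a|}\mathbb E\phi_a$. Each $\phi_a$ is a sum of independent indicators and a Poisson variable. Thus $\operatorname{Var}\phi_a\le\mathbb E\phi_a$, and so $\mathbb E(\sqrt{\phi_a}-\sqrt{\mathbb E\phi_a})^2\le1$. At $\rho=\rho_P$, the sum in step 3 therefore has mean at most
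$$\sum_{a\ne0}\theta^{|a|}=(1-\theta)^{-K}-1\le2K\theta .$$
Hence $\mathbb P(\rho_P\notin\mathcal R)\le128K\theta/\eta^2\le\eta/3$.

*The frequent part.* Index the atoms by $j$, with masses $w_j$ and conditional laws $p_j$. Their count vectors $A_j\sim\operatorname{Poi}(sw_jp_j)$ are independent. A covariate $X_i'$ from the non-atomic part has count vector $0$ almost surely. By Lemma 3.7, at each grid point $\hat G(\tau)$ has bias at most $C/\sqrt d$. Conditioning on the Poisson sample gives
$$\operatorname{Var}\hat G(\tau)\le\frac{\|\psi_\tau\|_\infty^2}n+\sum_jw_j^2\operatorname{Var}\psi_\tau(A_j)\le\frac{Cd\,9^{Kd}}n\le\frac C{\sqrt n},$$
because $9^{Kd}\le9^Kn^{1/4}$. There are $d+1$ grid points, and $G$ is $1$-Lipschitz. So for a constant $C_1=C_1(K,\alpha,\eta)$,
$$\mathbb E\sup_\tau|\hat G(\tau)-G(\tau)|\le C_1/\sqrt{\log n}. \tag{5}$$
The supremum thus exceeds $\xi$ with probability at most $\eta/3$.

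Suppose none of the three failures occurs. Using $\rho_P$ in step 4 gives $\hat L\le\Psi(\sigma_P)=\mathcal N(P)$. Every $\rho\in\mathcal R$ has $H(\rho)\le\eta/4$ by the triangle inequality, so it is feasible in (2). Hence $\hat L\ge W_n(P)-2\xi$. Truncation preserves both bounds. Since $\eta\le\zeta$, $\hat L$ is a certificate. ∎

### 3.5 When the channel floor cannot be improved

In Sections 3.5 and 3.6, assume that $M$ is invertible. Write $p(x)=M\pi(x)$ and $\bar\pi=\mathbb E\pi(X)$, and define
$$\Pi^*=\sum_y\bar\pi_y\delta_{M_y},\qquad\mathcal N^*(P)=\Psi(\Pi^*).$$
In the standard case this is the RD channel floor, and it equals $1-\alpha$ when $M=I$. Concavity of $g_\tau$ gives $\mathcal N^*(P)\le\mathcal N(P)$, which is their Theorem 3.40. Let
$$t_n(P)=\binom n3\sum_jw_j^3$$
be the expected number of triples of records that share a pattern.

**Theorem 3.8 (Optimality of the channel floor; (i) adapted, (ii) derived).** *Let $P\in\mathcal P_M$.*

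*(i) If $P_X$ is non-atomic, every certificate satisfies $\mathbb P_P\{L>\mathcal N^*(P)\}\le\zeta$. Invariance is not required, and validity is needed only at laws with covariate marginal $P_X$.*

*(ii) For arbitrary $P_X$, every invariant certificate on $n\ge3$ records satisfies, for all $\varepsilon\in(0,1]$,*
$$\mathbb P_P\Bigl\{L>(1-\varepsilon)\mathcal N^*(P)+\varepsilon\mathcal N(P)+Cn^{-1/6}\Bigr\}\le\zeta+\frac{t_n(P)}\varepsilon+Cn^{-1/6}.$$

*Proof.* (i) Split $[0,1]$ into $2^k$ dyadic cells. Give each cell an independent true label, drawn from the average of $\pi(X)$ over that cell. Let $Q_k$ have marginal $P_X$, and conditional law $M_y$ on cells labeled $y$. The largest cell mass tends to zero, so the label composition tends to $\bar\pi$ in probability. Hence $\mathcal N(Q_k)\to\mathcal N^*(P)$ in probability.

Almost surely the $n$ covariates eventually lie in different cells. Averaged over $Q_k$, their labels are then independent, with laws equal to cell averages of $p$. These averages converge almost surely to $p(X_i)$ by martingale convergence. So the mixture of the laws $Q_k^{\otimes n}$ tends to $P^{\otimes n}$ in total variation. It follows that $\mathbb P_P\{L>\mathcal N^*(P)+x\}\le\zeta$ for all $x>0$. Let $x\downarrow0$.

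(ii) In place of (1), take $\lambda=n+n^{2/3}$, $\theta=n^{-1/3}$ and $\kappa=\lambda/\theta$. We may assume that $n$ is large and $t_n\le\varepsilon$. We may also assume $\varepsilon\ge\theta$, since raising $\varepsilon$ to $\theta$ moves the threshold by at most $K\theta$. By Cauchy–Schwarz,
$$\int w\,d\sigma_P=\sum_jw_j^2\le\Bigl(\sum_jw_j^3\Bigr)^{1/2}\le Cn^{-3/2}\le1/\kappa .$$
Put $\rho_1=e^{-\lambda w}\rho_P$ and $\rho_2=e^{\lambda w/\varepsilon}\rho_1$. Since $\lambda/\varepsilon\le\kappa$, we have $\rho_1\le\rho_2\le\sigma_P$. Moreover $1-|\rho_1|\le(\lambda+\kappa)\int w\,d\sigma_P\le Cn^{-1/6}$.

Define $\rho=\rho'+\rho''$ as follows. The measure $\rho'$ is the image of $\varepsilon\rho_2$ under $(w,p)\mapsto(w/\varepsilon,p)$. The measure $\rho''$ is obtained from $(1-\varepsilon)\rho_1$ by sending the mass at $(w,M\pi)$ to the points $(0,M_y)$ in proportions $\pi_y$. Then $\rho\in\mathcal M$, and substitution gives
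$$h_a(\rho')=\varepsilon^{2-|a|}h_a(\rho_P),\qquad h_a(\rho'')=(1-\varepsilon)\mathbf 1\{|a|=1\}\,h_a(\rho_P).$$
So $h(\rho)$ and $h(\rho_P)$ agree for $|a|\le2$, and $h_a(\rho)\ge h_a(\rho_P)$ otherwise. By (4) and the bound $\mathbb P\{\operatorname{Poi}(y)\ge3\}\le y^3/6$,
$$V\le\sum_{|a|\ge3}h_a(\rho')\le\frac{\lambda^3}6\int w^2d\rho'\le\frac{\lambda^3}{6\varepsilon}\sum_jw_j^3\le\frac{t_n}\varepsilon+Cn^{-1/3}.$$

Let $\Pi$ be the law of $p(X)$. The $p$-marginal of $\sigma_P-\rho_P+\rho$ is within $Cn^{-1/6}$ of $\varepsilon\Pi+(1-\varepsilon)\Pi^*$ in total variation norm. Also $\bigl||\rho|-|\rho_P|\bigr|\le Cn^{-1/6}$. Finally $\mathbb P\{\operatorname{Poi}(\lambda)<n\}\le2n^{-1/3}$. The claim follows from convexity of $\Psi$ and Lemma 3.6 with $x=n^{-1/6}$. ∎

**Scope of Theorem 3.8.** Part (i) contains RD Theorem 3.25, because records outside the stratum can be simulated as auxiliary randomness. Its argument is that of RD and Barber (2020). For $M=I$ it parallels Müller et al. (2025). Part (ii) replaces the birthday condition $n^2\sum_jw_j^2\to0$ by the weaker condition $n^3\sum_jw_j^3\to0$, which allows the number of repeated pairs to grow without bound.

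### 3.6 Exact values for equally likely patterns

Let $\Pi$ be a probability measure on $\Delta_M$, and draw $p_1,p_2,\dots$ independently from it. Let $P_m$ be uniform on $m$ patterns with conditional laws $p_1,\dots,p_m$. Define
$$\mathcal N_r(\Pi)=\min\Bigl\{\Psi(\Pi'):\ \Pi'\text{ a probability measure on }\Delta_M,\ \int p^ad\Pi'=\int p^ad\Pi\ \text{ for }|a|\le r\Bigr\}.$$
The minimum exists by compactness. Concavity of $g_\tau$ shows that $\mathcal N_1(\Pi)$ is the channel floor. Write $x\ll y$ for $x/y\to0$.

**Theorem 3.9 (Moment staircase; derived).** *For almost every sequence $(p_j)$, and every $n=n(m)\to\infty$,*
$$U_n(P_m)\longrightarrow\begin{cases}\mathcal N_1(\Pi)&\text{if }n\ll m^{2/3},\\[2pt] \mathcal N_r(\Pi)&\text{if }m^{1-1/r}\ll n\ll m^{1-1/(r+1)},\ r\ge3,\\[2pt] \Psi(\Pi)&\text{if }n\ge m^{1-o(1)}.\end{cases}$$

*Proof.* Let $\Pi_m$ be the empirical law of $p_1,\dots,p_m$. By Hoeffding's inequality and Borel–Cantelli, almost surely each moment of $\Pi_m$ is within $O(\sqrt{\log m/m})$ of that of $\Pi$. Moments that vanish under $\Pi$ also vanish under $\Pi_m$. Fix such a sequence, use the parameters (1), and set $r=1$ in the first case. In the first two cases $s/m\to0$.

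*Upper bounds.* In the first case $t_n(P_m)\to0$. Theorem 3.8(ii), with arbitrarily small fixed $\varepsilon$, gives $\limsup U_n\le\mathcal N_1(\Pi)$.

In the second case let $\Pi'$ attain $\mathcal N_r(\Pi)$, and take $\rho=e^{-\kappa/m}\delta_{1/m}\otimes\Pi'\in\mathcal M$. The terms of $H(\rho)^2$ with $|a|\le r$ total $O((\lambda/m)\log m)$. The others total at most $2m\,\mathbb P\{\operatorname{Poi}(\lambda/m)>r\}\le2\lambda^{r+1}/m^r$. Both quantities tend to zero, so $\rho$ is eventually feasible in (2). Theorem 3.4(i) gives $\limsup U_n\le\mathcal N_r(\Pi)$.

*Lower bounds.* Take any sequence of feasible measures $\rho$ in (2), and put $\nu=e^{-\lambda w}\rho$ and $y=mw$. For $1\le|a|\le r$ we have $\lambda^{|a|}m^{1-|a|}\to\infty$. Dividing the constraint $H(\rho)\le\eta/4$ by the square root of this quantity gives
$$\int y^{|a|-1}p^a\,d\nu\to\int p^a\,d\Pi. \tag{6}$$
Summing with multinomial coefficients yields $\int y^k\,d\nu\to1$ for $0\le k\le r-1$. In particular $|\nu|\to1$, and so $|\rho-\nu|\to0$.

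If $r\ge3$, the cases $k=0,1,2$ give $\int(y-1)^2d\nu\to0$. Therefore
$$\int|y^{r-1}-1|\,d\nu\le\int(y^{r-1}-1)\,d\nu+2(r-1)\int|y-1|\,d\nu\to0 .$$
So (6) implies $\int p^ad\nu\to\int p^ad\Pi$ for $|a|=r$. For $r=1$ this is (6) itself. On the simplex, the moments of degree $r$ determine all lower ones. Every weak limit of the $p$-marginals of $\sigma_{P_m}-\rho_{P_m}+\rho$ is thus feasible for $\mathcal N_r(\Pi)$. Hence $\liminf W_n\ge\mathcal N_r(\Pi)$.

The same holds with $n$ replaced by $\lfloor n\eta^4/(2500K^2)\rfloor$. Then (3) and monotonicity of $U_n$ give $\liminf U_n\ge\mathcal N_r(\Pi)$.

*The last case.* By monotonicity, $\liminf U_n\ge\mathcal N_r(\Pi)$ for every $r\ge3$. Moments determine a measure on a compact set, so the minimizers converge weakly to $\Pi$ and $\mathcal N_r(\Pi)\to\Psi(\Pi)$. Finally $U_n\le\Psi(\Pi_m)\to\Psi(\Pi)$. ∎

**Remark 3.10 (Sharpness of the triple condition).** Take the standard case with $M=I$ and uniform independent labels, as in RD. Then $\Pi$ is a point mass, which its first two moments determine. So $U_n(P_m)\to1-\alpha$ for $n\ll m^{2/3}$, while $U_n(P_m)\to(1-\alpha)K$ for $n\gg m^{2/3}$. The jump occurs where $t_n$ is of constant order. Nothing changes at $n\asymp\sqrt m$, where pairs first appear, because pairs cannot reveal what share of the population produced them.

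**Remark 3.11 (Infinitely many steps).** Take the standard case with $K=2$ and $M=I$, and let the first coordinate of $p$ be uniform on $[0,1]$. Then $\int g_\tau d\Pi$ equals $\tau(1-\alpha)$ for $\tau\le1$ and $2-\alpha\tau-1/\tau$ for $\tau\ge1$. Its unique maximizer is $\tau^*=\alpha^{-1/2}$. The function $g_{\tau^*}$ has a kink, so for each $r$ it is not orthogonal to some shifted Legendre polynomial $\ell$ of degree above $r$. The densities $1+x\ell$ preserve the first $r$ moments, and along them $\Psi$ has derivative $\int g_{\tau^*}\ell\,d\Pi\ne0$ at $x=0$. Thus $\mathcal N_r(\Pi)<\Psi(\Pi)$ for all $r$, and the staircase has infinitely many distinct steps.

### 3.7 Coverage on true severity under a declared band

RD also assume a map $\mathcal T$ with $z\in\mathcal T(z)$ and $\mathbb P\{Y\in\mathcal T(Z)\}\ge1-\delta$, where $Y$ is the true label. Expanding a valid set $S$ to $\mathcal T(S)=\bigcup_{z\in S}\mathcal T(z)$ gives true-label coverage at least $1-\alpha-\delta$. They show that this constant is sharp on a constructed law. The following identity holds at every law and connects that guarantee to the floor.

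**Proposition 3.12 (Exact worst-case coverage; specialized).** *Fix $P$ and a deterministic predictor $\Gamma$. Over all joint laws that extend $P$ and satisfy the band assumption,*
$$\min\mathbb P\{Y\in\Gamma(X)\}=\max\bigl\{P\{\Gamma(X)=\mathcal Y\},\ P\{\mathcal T(Z)\subseteq\Gamma(X)\}-\delta\bigr\}.$$

*Proof.* Let $E=\{\mathcal T(Z)\subseteq\Gamma(X)\}$ and $F=\{\Gamma(X)=\mathcal Y\}\subseteq E$. Coverage is at least $P(F)$, and at least $P(E)-\delta$ by a union bound. For equality, choose $Y\in\mathcal T(Z)\setminus\Gamma(X)$ off $E$. On a randomized subevent of $E\setminus F$ of probability $\min\{\delta,P(E\setminus F)\}$, choose $Y\notin\Gamma(X)$. Elsewhere set $Y=Z$. ∎

Suppose $\Gamma$ guarantees coverage $1-\alpha-\delta$ and returns the full scale with probability less than $1-\alpha-\delta$. Then $S=\{z:\mathcal T(z)\subseteq\Gamma\}$ has reported coverage at least $1-\alpha$, and $\Gamma\supseteq\mathcal T(S)$. Hence $\mathbb E|\Gamma|\ge\mathcal N(P)$ for the cost $c(S)=|\mathcal T(S)|$. Theorem 3.4 with $M=I$ certifies this floor as well.

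## 4. Discussion

The two RD results describe the same quantity. For non-atomic covariates their channel floor is the largest certifiable value, and their trivial value $1-\alpha$ is the channel floor of a noiseless channel. Theorem 3.4 extends this description to all laws. A large sample determines the contribution of the frequent patterns. The rare patterns can be held only to their expected fingerprint, so the least favorable rare part sets the limit.

The results also change which diagnostic matters. RD report four repeated pairs and no triples among 54,872 motorcyclist records, and observe that this does not establish non-atomicity. Theorem 3.8(ii) does not need non-atomicity. It points to the expected number of triples instead. When that number is small and $n$ is large, a bound materially above the channel floor requires outside information about the covariates, such as smoothness or a known support. The constants here are too large to turn this into a numerical statement about the Texas data.

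## 5. Conclusion

For RQ1, the certifiable floor at every law is given by the convex program (2), in the sense of (3), and one certificate attains it. For RQ2, the channel floor is asymptotically optimal when the expected number of triples vanishes, and this condition is sharp. For RQ3, equally likely patterns produce an exact staircase of moment problems that begins at $n\asymp m^{2/3}$.

The results have limits. The factor $2500K^2\eta^{-4}$ is not optimized, and the additive rate $1/\sqrt{\log n}$ is not claimed to be best possible. The certificate is randomized and solves an infinite-dimensional program, for which no running time is given. Records are i.i.d. and the channel is fixed. Taking the minimum over several declared channels remains valid, but its optimality is not proved.

## Appendix A. Deferred proofs

*Proof of Lemma 3.5.* Assume $K\sqrt\theta\le1/4$, since otherwise the claim is trivial. We use the bound of Barbour and Hall (1984, Theorem 1). A sum of independent Bernoulli variables with means $q_j$ is within total variation $\sum_jq_j^2/\sum_jq_j\le\sup_jq_j$ of the Poisson law with the same mean.

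Let $A_j\sim\operatorname{Poi}(\lambda w_jp_j)$ be the count vector of atom $j$, and list the nonzero count vectors as $a^1,a^2,\dots$. Reveal the data in stages. At stage $0$, reveal which atoms are marked and have $A_j\ne0$, together with their count vectors. This determines $\Phi^1$. At stage $k\ge1$, reveal which unmarked atoms have $A_j=a^k$, and the non-atomic contribution to $\Phi^0_{a^k}$.

Fix $k\geq1$ and write $a=a^k$. Let $I_j$ indicate that atom $j$ has not been revealed before stage $k$. The $I_j$ are independent, and $\mathbb P(I_j=1)\ge\mathbb P(A_j=0)=e^{-\lambda w_j}$. Given the earlier stages, $\Phi^0_a$ is a sum of independent Bernoulli variables with means $I_jq_j$, plus an independent Poisson variable with fixed mean. Here
$$q_j=\frac{e^{-\kappa w_j}\,\mathbb P(A_j=a)}{\mathbb P(I_j=1)}\le e^{-\kappa w_j}\frac{(\lambda w_jp_j)^a}{a!}=\theta^{|a|}\,\mathbb P\{\operatorname{Poi}(\kappa w_jp_j)=a\}\le\theta^{|a|}.$$
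The conditional law of $\Phi^0_a$ is therefore within $\theta^{|a|}$ of $\operatorname{Poi}(\Lambda)$, where $\Lambda$ is its conditional mean. We have
$$\mathbb E\Lambda=h_a(\rho_P),\qquad\operatorname{Var}\Lambda\le\sum_jq_j^2\,\mathbb EI_j\le\theta^{|a|}h_a(\rho_P).$$
Hence $\mathbb E\bigl|\sqrt\Lambda-\sqrt{h_a(\rho_P)}\bigr|\le\theta^{|a|/2}$. By (4), the conditional law of $\Phi^0_a$ is on average within $2\theta^{|a|/2}$ of $\operatorname{Poi}(h_a(\rho_P))$.

Take any finite initial segment of coordinates and replace them by independent Poisson variables one at a time, starting from the last. The total error is at most
$$2\sum_{a\ne0}\theta^{|a|/2}=2\bigl\{(1-\sqrt\theta)^{-K}-1\bigr\}\le4K\sqrt\theta .$$
Total variation on a countable product is the supremum over finite segments, so the lemma follows. ∎

*Proof of Lemma 3.7.* Write $f=f_\tau$ and $\gamma=\kappa/s\le1$.

*Regularity.* For nonzero $u,u'$ we have $\bigl|u/|u|-u'/|u'|\bigr|\le2|u-u'|/|u|$. Convexity of the exponential gives $|e^{-\gamma|u|}-e^{-\gamma|u'|}|\le|u-u'|(1-e^{-\gamma|u|})/|u|$. With Lemma 3.1 and symmetry, these yield
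$$|f(u)-f(u')|\le\frac{3B\,|u-u'|}{\max\{1,|u|,|u'|\}},$$
which also holds when one argument is zero. It follows that
$$\mathbb E\{f(A)-f(u)\}^2\le9B^2K/|u|,\qquad|f(u)-f(u')|\le6B\|\sqrt u-\sqrt{u'}\|_2 .$$
Let $R(u)=f(u)-\mathbb Ef(\operatorname{Poi}(u))$. Then $|R(u)|\le\min\{2B,\,3B\sqrt{K/|u|}\}$. By (4), $R$ is $8B$-Lipschitz as a function of $\sqrt u$. Define
$$\tilde R(u)=e^{\min\{|u|/d,\,1\}}\operatorname{sign}(R(u))\bigl(|R(u)|-3B\sqrt{K/d}\bigr)_+ .$$
This function vanishes for $|u|\ge d$, is bounded by $C$, and is $C$-Lipschitz in $\sqrt u$. Also $|e^{-|u|/d}\tilde R(u)-R(u)|\le C/\sqrt d$.

*Polynomial approximation.* Put $v(\varphi)=-d\log\max\{\cos\varphi,1/e\}$. Since $-\log\cos\varphi\ge\frac12\sin^2\varphi$ when $\cos\varphi>0$, the function $\sqrt v$ is $2\sqrt d$-Lipschitz. So $\tilde R(v(\varphi_1),\dots,v(\varphi_K))$ is periodic, even in each variable, and $C\sqrt d$-Lipschitz.

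Convolve it in each variable with a Jackson kernel. This kernel is an even nonnegative trigonometric polynomial of degree less than $d$, with unit mass and first absolute moment $O(1/d)$ (DeVore and Lorentz, 1993, Chapter 7). The result is a cosine polynomial with coefficients bounded by $C$ and uniform error $C/\sqrt d$.

The coefficients of the Chebyshev polynomial $T_k$ have absolute sum at most $3^k$. The cosine polynomial can therefore be written as $\sum_kb_k\prod_z(\cos\varphi_z)^{k_z}$, with $k\in\{0,\dots,d-1\}^K$ and $\sum_k|b_k|\le C3^{Kd}$.

Given $u$, choose $\cos\varphi_z=e^{-u_z/d}$. Then $v(\varphi_z)=\min\{u_z,d\}$, and this truncation does not change the value of $\tilde R$. Multiplying by $e^{-|u|/d}$ gives, for all $u$,
$$\Bigl|\sum_kb_k\prod_ze^{-(k_z+1)u_z/d}-R(u)\Bigr|\le\frac C{\sqrt d}.$$

*The estimator.* Set
$$\psi_\tau(a)=f(a)+\sum_kb_k\prod_z\Bigl(1-\frac{k_z+1}d\Bigr)^{a_z}.$$
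The identity $\mathbb E(1-x)^{\operatorname{Poi}(y)}=e^{-xy}$ gives the bias bound. The second term of $\psi_\tau$ is at most $C3^{Kd}(1-1/d)^{|a|}$ in absolute value, which gives the uniform bound. Its second moment at $A$ is at most $C9^{Kd}e^{-|u|/d}\le Cd\,9^{Kd}/|u|$. Together with $\operatorname{Var}f(A)\le9B^2K/|u|$, this gives the variance bound. ∎

## References

Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., Pan, S., Suresh, A., 2012. Competitive classification and closeness testing. *COLT*, PMLR 23.

Barber, R.F., 2020. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14, 3487–3524.

Barbour, A.D., Hall, P., 1984. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society* 95, 473–480.

Batu, T., Canonne, C.L., 2017. Generalized uniformity testing. *FOCS*. arXiv:1708.04696.

DeVore, R.A., Lorentz, G.G., 1993. *Constructive Approximation*. Springer.

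Han, Y., Shiragur, K., 2021. On the competitive analysis and high accuracy optimality of profile maximum likelihood. *SODA*.

Lee, Y., Barber, R.F., 2021. Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*. arXiv:2105.14075.

Müller, M.M., Luo, Y., Barber, R.F., 2025. Are all models wrong? Fundamental limits in distribution-free empirical model falsification. arXiv:2502.06765.

Polyanskiy, Y., Wu, Y., 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rafe, A., Das, S., 2026. CHOIR: heterogeneity-aware conformal prediction for crash injury severity across driver safety strata. arXiv:2609.11592.

Raskhodnikova, S., Ron, D., Shpilka, A., Smith, A., 2009. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing* 39, 813–842.

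Sadinle, M., Lei, J., Wasserman, L., 2019. Least ambiguous set-valued classifiers with bounded error levels. *Journal of the American Statistical Association* 114, 223–234.

Valiant, G., Valiant, P., 2016. Instance optimal learning of discrete distributions. *STOC*. arXiv:1504.05321.

Valiant, G., Valiant, P., 2017. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing* 46, 429–455.

Valiant, P., 2011. Testing symmetric properties of distributions. *SIAM Journal on Computing* 40, 1927–1968.
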